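# Sampling every proper Shrinkage Inverse-Wishart distribution in $\exp\widetilde O((K\nu)^{1/3})$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sampler with a non-asymptotic total variation guarantee for every proper *Shrinkage Inverse-Wishart* ($\mathcal{SIW}$) distribution. It accepts any dimension $K$, degree of freedom $\nu$, positive definite scale matrix $\Psi$ and shrinkage exponent $b\in[0,1]$, and it also estimates the normalizing constant. In a real-number model of computation, the logarithm of its cost is at most of order $\min\{(K\nu)^{1/3},K\}$, up to logarithmic factors in $K$, $\nu$ and the condition number of $\Psi$. When $\nu=O(K)$ and the condition number is polynomial in $K$, the cost is $\exp\widetilde O(K^{2/3})$, although the state space has dimension of order $K^2$. In this same regime, we exhibit targets on which the importance resampling of Jiang (2025), with or without clipping, needs $e^{cK}$ steps. So does the Gibbs sampler of Berger et al. (2020) when started from uniform eigenvectors. Our sampler applies Sampling Importance Resampling (SIR) sequentially. Its analysis rests on a compression theorem: the total weight that remains to be collected is monotone for majorization, so it is nearly determined by a few partial sums of eigenvalues. The cost bound is not polynomial, and we make no claim about practical speed.

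## 1 Introduction

The eigenvalues of an Inverse-Wishart matrix repel each other, which is seldom what one wants from a prior on covariance matrices. Berger et al. (2020) weaken or remove this repulsion while keeping conjugacy to the Gaussian likelihood.

**Definition 1.1.** Let $S^K_{++}$ be the set of positive definite $K\times K$ matrices, $K\ge2$. For $\Psi\in S^K_{++}$ and $b\in[0,1]$, the distribution $\mathcal{SIW}(\nu,\Psi,b)$ has density
$$
\pi(\Sigma)=\frac1{C(\nu,\Psi,b)}\,\frac{\exp\left(-\frac12\operatorname{tr}(\Sigma^{-1}\Psi)\right)}{|\Sigma|^{\nu}\prod_{i<j}(\lambda_i-\lambda_j)^b},
$$
where $\lambda_1>\dots>\lambda_K$ are the eigenvalues of $\Sigma$. It is proper exactly when $\nu>1+(1-b)(K-1)$.

Two samplers are in use, both for $b=1$. Berger et al. (2020) run a Gibbs sampler. Jiang (2025) samples exactly when $\Psi$ is scalar, and otherwise applies SIR to uniformly drawn eigenvectors. That paper proves limit theorems for a fixed target. It also observes that the weights collapse when $\nu$ is large and the spectrum of $\Psi$ is spread out, and it clips the largest ones. Jiang et al. (2026) report that no algorithm is available for $0<b<1$. They work instead with a mixture of the cases $b=0$ and $b=1$, whose posterior weights require $C(\nu,\Psi,1)$.

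Large values of $\nu$ cannot be avoided, because $n$ observations add $n/2$ to $\nu$. This leaves the question of what it costs to sample from $\mathcal{SIW}$ for a general $\Psi$, when $K$ and $\nu$ are both large. For $\nu$ proportional to $K$, we know of no published guarantee of cost $e^{o(K^2)}$.

We prove that total variation error $\varepsilon$ can be reached for every proper $\mathcal{SIW}(\nu,\Psi,b)$ in
$$
\varepsilon^{-3}\exp\Big(O\big(\min\{(K\nu)^{1/3}\ell^{5/3},\ K\ell\}\big)\Big),\qquad \ell=\log(2K\nu\kappa),
$$
real-number operations, where $\kappa$ is the condition number of $\Psi$ (Theorem 2.5). The same run estimates $C(\nu,\Psi,b)$ to relative error $\varepsilon$. Nothing is assumed about the gaps or the shape of the spectrum of $\Psi$. For fixed $\varepsilon$, the cost is $e^{o(K)}$ whenever $\nu\ell^5=o(K^2)$.

We then show that the existing samplers cannot match this. On one sequence of targets with $\nu=K/2+1$ and bounded $\kappa$, both need $e^{cK}$ steps, the Gibbs sampler being started from uniform eigenvectors (Theorem 3.1).

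The closest complexity results concern simpler targets. The Bingham distribution on a sphere can be sampled in polynomial time (Ge et al. 2021; Power 2026). So can its analogue on complex Hermitian matrices with a fixed spectrum (Leake et al. 2021). Like us, Leake et al. pass through the spectra of successive minors. Their joint density is log-concave in the complex case, but not in the real case, and here the spectrum is random as well.

Several of our ingredients are classical. Resampling with a look-ahead function goes back to Pitt and Shephard (1999), and such functions are learned in Guarniero et al. (2017). Sinclair and Jerrum (1989) showed that crude estimates of partition functions can be turned into accurate ones. Monotonicity of spherical integrals for majorization appears in Sra (2016) and McSwiggen and Novak (2022). Our exponent reflects the metric entropy of convex functions (Bronshtein 1976). Our contribution is a compression of the look-ahead functions that holds at every coupling strength, together with a proposal whose weights are bounded.

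**Organization of the paper.** Section 2.1 builds an exact sample for a scalar $\Psi$ in $2K$ steps. Section 2.2 treats a general $\Psi$ as a reweighting of these steps and states the compression theorem. Section 2.3 constructs the proposal, and Section 2.4 gives the sampler and the main theorem. Section 3 contains the lower bounds. All proofs are in the appendices.

## 2 Methods

Put $\beta=1-b$ and $\alpha=\nu-1-\beta(K-1)>0$. Write $W=\frac12\Sigma^{-1}=\Gamma\operatorname{diag}(x)\Gamma^\top$ and $\Delta(x)=\prod_{i<j}|x_i-x_j|$. With respect to Lebesgue measure times Haar measure, $(x,\Gamma)$ has density proportional to
$$
\Delta(x)^\beta\prod_{i=1}^Kx_i^{\alpha-1}\;e^{-\operatorname{tr}(\Psi W)}.\tag{2.1}
$$
Let $c>0$ and let $O$ be orthogonal. Replacing $\Psi$ by $cO\Psi O^\top$ replaces $\Sigma$ by $cO\Sigma O^\top$. It multiplies $C(\nu,\Psi,b)$ by $c^{-m}$, where $m=K\alpha+\beta K(K-1)/2\le K\nu$. Throughout this section we may therefore assume
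$$
\Psi=I_K+\operatorname{diag}(\psi_1,\dots,\psi_K),\qquad 1\le\psi_j\le L:=2\kappa,\qquad \Psi\preceq LI_K .
$$
Let $\pi_0$ be the law of $W$ under $\mathcal{SIW}(\nu,I_K,b)$. The target law of $W$ is
$$
\pi(dW)=\frac1Z\,e^{-\sum_j\psi_jW_{jj}}\,\pi_0(dW),\qquad Z=\frac{C(\nu,\Psi,b)}{C(\nu,I_K,b)}\ge e^{-D},\qquad D:=K\nu\log L .\tag{2.2}
$$
Note that $1<D\le K\nu\ell$. The constant $C(\nu,I_K,b)$ is an explicit Laguerre–Selberg integral, so it is enough to estimate $Z$.

### 2.1 Simplified case: $\Psi=I_K$

We generate $\pi_0$ by a chain whose state at time $t=0,\dots,2K$ is a nondecreasing vector in $[0,\infty)^{k_t}$, where $k_t=\min(t,2K-t)$. Step $t$ draws a vector $w$ from a law $\gamma_t$ and replaces the state $x$ by the spectrum of a matrix $\Phi_t(x,w)$. Under $\gamma_t$, the coordinates of $w$ are independent and symmetric, and their squares are Gamma variables of rate one. Shape zero means the constant zero. Each step also carries a factor $f_t$, which is used only for a general $\Psi$.

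**Algorithm 1** (Sampling from $\mathcal{SIW}(\nu,I_K,b)$).

1. Start from the empty vector.
2. *Growth steps*, $t=1,\dots,K$. Draw $w\in\mathbb R^t$, where $w_i^2$ has shape $\beta/2$ for $i<t$ and $w_t^2$ has shape $\alpha+(K-t)\beta/2$. Set
$$\Phi_t(x,w)=\operatorname{diag}(x,0)+ww^\top,\qquad f_t=1 .$$
3. Let $X$ be the diagonal matrix of the state at time $K$.
4. *Removal steps*, $t=K+j$ with $j=1,\dots,K$. Draw $w\in\mathbb R^{K-j+1}$ with all shapes equal to $1/2$, and put $u=w/\|w\|$. Set
$$\Phi_t(x,w)=\text{compression of }\operatorname{diag}(x)\text{ to }u^\perp,\qquad f_t(x,w)=e^{-\psi_j\,u^\top\operatorname{diag}(x)u}.$$
Record the vector $U_j\in\mathbb R^K$ that has coordinates $u$ in an ordered orthonormal eigenbasis of the compression of $X$ to $\{U_1,\dots,U_{j-1}\}^\perp$.
5. With $U=(U_1,\dots,U_K)$, return $W=U^\top XU$ and $\Sigma=(2W)^{-1}$.

**Proposition 2.1.** The output $W$ has law $\pi_0$, and $\prod_tf_t=\exp(-\sum_j\psi_jW_{jj})$.

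The growth steps are the construction of Forrester and Rains (2005). For $b=1$ they append independent Gamma variables, and Algorithm 1 reduces to the exact sampler of Jiang (2025).

### 2.2 General matrix

By (2.2), the target is the law of the path of Algorithm 1, reweighted by $\prod_tf_t$. The weight that a state can still expect to collect is given by the *look-ahead functions*
$$
h_{2K}=1,\qquad g_t(x,w)=f_t(x,w)\,h_t(\Phi_t(x,w)),\qquad h_{t-1}(x)=\int g_t(x,w)\,\gamma_t(dw).
$$
Here $h_t$ of a matrix means $h_t$ of its spectrum, and $x$ need not be ordered. In particular $h_0=Z$. We write $|x|=\sum_i|x_i|$.

**Lemma 2.2.** Each $h_t$ is symmetric. Let $h$ be one of the functions $h_t$ or $g_t(\cdot,w)$. Then $0<h\le1$, $\log h$ is convex, and
$$
e^{-L|x'-x|}\le \frac{h(x')}{h(x)}\le e^{-|x'-x|}\qquad\text{whenever }x\le x'\text{ coordinatewise}.\tag{2.3}
$$

Values below $e^{-D}$ need not be resolved, so we work with
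$$H_t=h_t+e^{-D}.$$
By (2.3), $H_t(x)\le2e^{-D}$ when $|x|>D$. We now compress the other states.

**Definition 2.1.** Fix $0<\delta\le1/2$ and put $\rho=1/(KL)$. Let $T_j(x)$ be the sum of the $j$ smallest coordinates of $x$. For a nondecreasing $x$ with $|x|\le D$, set $z_i=x_i+\rho$, and give the index $i$ the label
$$
\big(\lfloor\log_{1+\delta}z_i\rfloor,\ \lfloor\log_{1+\delta}T_i(z)\rfloor\big).
$$

- A *block* is a maximal interval $\{p,\dots,q\}$ of indices with the same label.
- $\mathcal P(x)$ is the polytope of vectors $v$ such that, in every block $\{p,\dots,q\}$, all $v_i$ lie in $[x_p,x_q]$ and $\sum_{i=p}^q v_i=\sum_{i=p}^q x_i$.
- $\check x$ is obtained by averaging $x$ over each block and rounding down to a multiple of $\rho$.

Both $z_i$ and $T_i(z)$ are nondecreasing in $i$ and lie in $[\rho,D+1]$. Hence the number of blocks is at most
$$
J:=\min\big\{K,\ 3+\lfloor2\log_{1+\delta}((D+1)/\rho)\rfloor\big\}.
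$$
So $\check x$ belongs to the set $\mathcal N_t$ of nondecreasing vectors in $(\rho\mathbb Z\cap[0,D])^{k_t}$ with at most $J$ distinct values. Listing the values and their multiplicities gives
$$
\#\mathcal N_t\le\big((K+1)(D/\rho+1)\big)^J=e^{O(J\ell)}.\tag{2.4}
$$

**Theorem 2.3** (Compression). Let $A=\exp(3+2\delta^2D)$. For every $t$, every nondecreasing $x\in[0,\infty)^{k_t}$ with $|x|\le D$, and every $v\in\mathcal P(x)\cup\{\check x\}$,
$$A^{-1}H_t(x)\le H_t(v)\le A\,H_t(x).$$

The error in $\log H_t$ is quadratic in $\delta$, while the number of blocks is only of order $\ell/\delta$. A block is both narrow and light, and each property contributes one factor $\delta$. Balancing $\delta^2K\nu$ against $1/\delta$ will give the exponent $(K\nu)^{1/3}$.

### 2.3 A proposal with bounded weights

Even within one step, the reweighted law of $w$ can be exponentially far from $\gamma_t$. If the state had few distinct coordinates, the weight would depend on $w$ only through a few norms, and we could stratify them. We reduce to this case by convexity.

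A vertex of $\mathcal P(x)$ has at most one coordinate per block strictly between its bounds. It therefore takes at most $3J$ distinct values. Since $\mathcal P(x)$ has dimension less than $K$, the point $x$ is a convex combination of at most $K$ vertices. They are found in polynomial time by the usual Carathéodory procedure. Take a vertex of the smallest face containing the current point, follow the ray from that vertex through the point until one more coordinate reaches a bound, and repeat.

Set
$$
R^2=2(D+K+\nu),\qquad \eta=\frac1{12LK^2R^2},\qquad r_l=\eta e^{-D}(1+\eta)^l .
$$
Cut $[0,\infty)$ at $r_0,r_1,\dots$, stopping at the first $r_l\ge R$. This gives $P$ intervals, called *strata*, and $\log P=O(\ell)$.

For $|x|\le D$, the proposal $\tau_{t,x}$ is defined in three steps.

1. Choose $v$ uniformly among the vertices in the decomposition of $x$.
2. Group the coordinates of $w$ according to the value of $v_i$. In a growth step, the last coordinate forms a group of its own, and coordinates of shape zero are ignored. There are at most $3J+1$ groups.
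3. Choose a stratum for each group, uniformly and independently. Draw $w$ from $\gamma_t$, conditioned on the Euclidean norm of each group lying in its stratum.

Under $\gamma_t$, the squared group norms are independent Gamma variables, independent of the directions of the groups. Thus step 3 and the density $d\tau_{t,x}/d\gamma_t$ need only Gamma distribution functions and their inverses. For $|x|>D$ we take $\tau_{t,x}=\gamma_t$. Define
$$
\omega_t(x,w)=f_t(x,w)\,\frac{d\gamma_t}{d\tau_{t,x}}(w).
$$

**Proposition 2.4.** Let $B=3KAP^{3J+1}$. For every step $t$, every state $x$ and almost every $w$,
$$\omega_t(x,w)\,H_t(\Phi_t(x,w))\le B\,H_{t-1}(x).$$

### 2.4 The sampler

A *table* at time $t$ assigns a positive number to each point of $\mathcal N_t$. It defines a function $\widetilde H_t$, equal to the entry at $\check x$ if $|x|\le D$ and to $e^{-D}$ otherwise. We set $\widetilde H_{2K}=1$. A table is *accurate* if all its entries are within a factor $2$ of $H_t$. In that case Theorem 2.3 gives, at every state,
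$$
(2A)^{-1}\le\widetilde H_t/H_t\le2A .\tag{2.5}
$$

**Algorithm 2** (Sequential SIR).

*Input:* a time $s$, a state $x$, a sample size $N$, and the tables at times later than $s$.

1. Create $N$ particles with states $x^i=x$ and masses $m^i=1/N$.
2. For $t=s+1,\dots,2K$:
   - *Sampling.* Draw $w^i\sim\tau_{t,x^i}$ independently. Let $y^i$ be the spectrum of $\Phi_t(x^i,w^i)$.
   - *Weighting.* Compute $a^i=m^i\,\omega_t(x^i,w^i)\,\widetilde H_t(y^i)$ and $\Omega_t=\sum_ia^i$.
   - *Resampling.* Draw $N$ new particles independently from the $y^i$, with probabilities $a^i/\Omega_t$, each keeping its history. Give a new particle with state $y$ the mass $\Omega_t/(N\widetilde H_t(y))$.
3. Return $\hat h=\Omega_{2K}$ and the history of a uniformly chosen particle.

The tables are filled by Algorithm 2 itself. Its output $\hat h$ is unbiased whatever the later tables are. Their errors affect only its variance, and so they do not accumulate over time. Put $\chi=8A^4B^2$ and $S=\sum_t\#\mathcal N_t$.

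**Algorithm 3** (Sampling from $\mathcal{SIW}(\nu,\Psi,b)$ with accuracy $\varepsilon$).

1. For $t=2K-1,\dots,1$ and each $x\in\mathcal N_t$, run Algorithm 2 from $(t,x)$ with $N=\lceil64K\chi\rceil$. Repeat this independently $2\lceil4\log(2S/\varepsilon)\rceil+1$ times. Store $e^{-D}$ plus the median of the values $\hat h$.
2. Run Algorithm 2 from time $0$ with $N=\lceil64K\chi/\varepsilon^3\rceil$. Set $\hat Z=\hat h$.
3. Form $\Sigma^*$ from the returned history as in Algorithm 1, and undo the normalization of $\Psi$. Return $\Sigma^*$ and $\hat Z$.

We count the following as single operations, performed exactly: arithmetic, comparison and rounding of real numbers, elementary functions, the Gamma function, a Gamma distribution function or its inverse, a uniform random draw, and an eigen-decomposition of size at most $K$.

**Theorem 2.5.** There is a universal constant $C_0$ with the following property. Let $K\ge2$, $b\in[0,1]$, $\nu>1+(1-b)(K-1)$ and $\varepsilon\in(0,1)$. Let $\Psi\in S^K_{++}$ have condition number $\kappa$, and put $\ell=\log(2K\nu\kappa)$. Then the output of Algorithm 3 satisfies
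$$
d_{\mathrm{TV}}\big(\operatorname{Law}(\Sigma^*),\ \mathcal{SIW}(\nu,\Psi,b)\big)\le\varepsilon,\qquad \mathbb P\big(|\hat Z/Z-1|>\varepsilon\big)\le\varepsilon .
$$
With $\delta$ chosen as in Appendix D, the number of operations is at most
$$
\varepsilon^{-3}\exp\Big(C_0\min\big\{(K\nu)^{1/3}\ell^{5/3},\ K\ell\big\}\Big).
$$

We give two applications.

**Example 2.1** (Posteriors). Take the prior $\mathcal{SIW}(\nu_0,\Psi_0,b)$ and a centred Gaussian likelihood for observations $y_1,\dots,y_n$. The posterior is $\mathcal{SIW}(\nu,\Psi,b)$ with $\nu=\nu_0+n/2$ and $\Psi=\Psi_0+\sum_iy_iy_i^\top$. Suppose that $\nu=O(K)$ and that $\Psi$ has condition number $K^{O(1)}$. Then total variation error $\exp(-K^{2/3})$ costs $\exp O(K^{2/3}\log^{5/3}K)$ operations. This holds for every such data set, whether or not the model is correct.

**Example 2.2** (Marginal likelihood). For a proper prior, the marginal likelihood is $(2\pi)^{-nK/2}C(\nu,\Psi,b)/C(\nu_0,\Psi_0,b)$. For $\varepsilon\le1/2$, two runs of Algorithm 3 give it to relative error $4\varepsilon$, with probability at least $1-2\varepsilon$.

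## 3 Comparison with the existing samplers

Let $b=1$ and write $\Sigma=\Gamma\operatorname{diag}(\lambda)\Gamma^\top$. The proposal $\tau$ of Jiang (2025) draws $\Gamma$ from Haar measure and then draws the unordered $\lambda$ from its conditional law under $\pi$.

We call *elementary update* a Markov kernel that preserves $\pi$ and, up to the order and signs of the columns, does one of two things. It either leaves $\Gamma$ unchanged, or applies a $2\times2$ orthogonal transformation to two rows or to two columns of $\Gamma$. For a diagonal $\Psi$, the Gibbs sampler of Berger et al. (2020) is a sequence of elementary updates; see also Kim et al. (2025, Section 2.3). The column updates of Hoff (2009) are elementary too.

**Theorem 3.1.** There are constants $c>0$, $\kappa_0>1$ and an integer $n_0$ with the following property. For every sufficiently large multiple $K$ of $n_0$, there is a diagonal $\Psi$ with two distinct eigenvalues and condition number $\kappa_0$ such that, for $M\le e^{cK}$, each of the following is at total variation distance at least $1-e^{-cK}$ from $\mathcal{SIW}(K/2+1,\Psi,1)$:

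1. the output of any rule that selects one of $M$ draws from $\tau$, in particular SIR with any clipping size;
2. the state reached from $\tau$ after $M$ elementary updates.

On these targets, Algorithm 3 needs $\exp O(K^{2/3}\log^{5/3}K)$ operations for any fixed accuracy. The difficulty for the other two is that some eigenvector must have a sizeable projection on a small eigenspace of $\Psi$. Uniform eigenvectors almost never have one, and rotations must cross an exponential bottleneck to create one.

## 4 Conclusion

Importance resampling can be given a worst-case guarantee on the whole proper $\mathcal{SIW}$ family, provided that it is applied sequentially and guided by compressed look-ahead functions. For $\nu=O(K)$ and polynomial condition number, the cost is $\exp\widetilde O(K^{2/3})$, while the existing samplers can need exponential time.

The result concerns complexity. The tables are far too large to use as they stand, and we report no numerical experiments. Two questions remain open: whether polynomial time is possible for all parameters, and whether cost $e^{o(K)}$ is possible for all $\Psi$ when $\nu$ is of order $K^2$ or larger.

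## A Proof of Proposition 2.1

Put $\alpha_t=\alpha+(K-t)\beta/2$. We claim that the state at time $t\le K$ has density proportional to $\Delta(x)^\beta\prod_ix_i^{\alpha_t-1}e^{-x_i}$. This is clear if $\beta=0$ or $t=1$.

For $\beta>0$ we use two classical formulas (Anderson 1991; Forrester and Rains 2005).

- Let $d_1,\dots,d_t$ be distinct, and let $w_j^2$ be independent Gamma variables of shapes $s_j>0$. Then the eigenvalues $z$ of $\operatorname{diag}(d)+ww^\top$ have density
$$
\frac{e^{-\sum_i(z_i-d_i)}\,\Delta(z)\prod_{i,j}|z_i-d_j|^{s_j-1}}{c(s)\prod_{i<j}|d_i-d_j|^{s_i+s_j-1}}
$$
on the set where $z$ interlaces $d$ from above. The constant $c(s)$ depends only on the shapes.
- The integral of $\Delta(x)\prod_{i,j}|z_i-x_j|^{\beta/2-1}$ over the vectors $x\in\mathbb R^{t-1}$ that interlace $z$ is a constant times $\Delta(z)^{\beta-1}$.

Apply the first formula with $d=(x,0)$, and multiply by the density at time $t-1$. Since $\alpha_{t-1}=\alpha_t+\beta/2$, the joint density of $(x,z)$ is proportional to
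$$
\Delta(z)\prod_iz_i^{\alpha_t-1}e^{-z_i}\cdot\Delta(x)\prod_{i,j}|z_i-x_j|^{\beta/2-1}.
$$
The second formula proves the claim by induction. At $t=K$ we obtain the eigenvalue density in (2.1) for $\Psi=I_K$.

In a removal step, $w$ is an isotropic Gaussian vector. Given the past, $U_j$ is therefore uniform on the unit sphere of $\{U_1,\dots,U_{j-1}\}^\perp$. So $U$ is Haar distributed and independent of $X$, and $W\sim\pi_0$. Finally, $u^\top\operatorname{diag}(x)u=U_j^\top XU_j=W_{jj}$ at step $K+j$. ∎

## B Proofs in Section 2.2

**Proof of Lemma 2.2.** We use backward induction, starting from $h_{2K}=1$. Suppose that $h_t$ has all the stated properties.

A symmetric convex function of the eigenvalues is a convex function of the matrix (Davis 1957). For fixed $w$, the matrix $\Phi_t(x,w)$ is affine in $x$, and $\log f_t$ is linear in $x$. Hence $\log g_t(\cdot,w)$ is convex. Also $0<g_t\le1$.

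Let $x\le x'$ and $E=\operatorname{diag}(x'-x)$. Adding a positive semidefinite matrix increases every ordered eigenvalue, and the increases sum to its trace. In a growth step, $\Phi_t$ increases by such a matrix, of trace $|x'-x|$. So (2.3) passes from $h_t$ to $g_t$. In a removal step, the trace of the increase is $|x'-x|-u^\top Eu$. The factor $f_t$ is multiplied by $\exp(-\psi_ju^\top Eu)$, with $1\le\psi_j\le L$. Again (2.3) follows.

Integration in $w$ preserves the bounds and (2.3). It preserves log-convexity by Hölder's inequality. Finally, permuting $x$ together with the matching coordinates of $w$ changes neither $g_t$ nor $\gamma_t$. So $h_{t-1}$ is symmetric. ∎

We record two consequences of (2.3). Comparing $x$ with $0$ gives
$$
g_t(x,w)\le e^{-|x|}.\tag{B.1}
$$
Comparing two vectors with their coordinatewise minimum shows that $\log h_t$ is $L$-Lipschitz for $|\cdot|$. By Weyl's inequality, for positive semidefinite $Y$ and $Y'$,
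$$
|\log h_t(Y)-\log h_t(Y')|\le LK\,\|Y-Y'\|_{\mathrm{op}} .\tag{B.2}
$$

**Lemma B.1.** Let $\xi\ge0$. If $T_j(x')\le(1+\xi)T_j(x)+3j\rho$ for all $j$, then $H_t(x)\le e^{3+\xi D}H_t(x')$.

*Proof.* Write $h=h_t$. This function is symmetric, convex and decreasing. For such a function, the inequalities $T_j(x')\le T_j(y)$ for all $j$ imply $h(x')\ge h(y)$ (Marshall et al. 2011, 3.A.8 and 3.C.2). Take $y_i=(1+\xi)x_i+3\rho$. By (2.3) and $KL\rho=1$,
$$h(x')\ge e^{-3}h((1+\xi)x).$$
Log-convexity on the segment from $0$ to $(1+\xi)x$, together with $h(0)\le1$, gives $h((1+\xi)x)\ge h(x)^{1+\xi}$.

If $h(x)\ge e^{-D}$, we get $h(x')\ge e^{-3-\xi D}h(x)$, and the claim follows. Otherwise $H_t(x)\le2e^{-D}\le2H_t(x')$. ∎

**Proof of Theorem 2.3.** Consider a block $\{p,\dots,q\}$. The two parts of its label give
$$
x_q-x_p\le\delta z_p,\qquad (q-p)z_p\le T_q(z)-T_p(z)\le\delta\,T_p(z).
$$
Therefore $(q-p)(x_q-x_p)\le\delta^2T_p(z)$.

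Let $v\in\mathcal P(x)$. The ranges of successive blocks are ordered, so $v$ is sorted by sorting within each block. Since the block sums agree, $T_q(v)=T_q(x)$ at the end of every block. For $p\le j<q$,
$$
|T_j(v)-T_j(x)|\le(j-p+1)(x_q-x_p)\le\delta^2\big(T_j(x)+j\rho\big).
$$
As $\delta\le1/2$, we obtain for all $j$
$$
T_j(v)\le(1+2\delta^2)T_j(x)+j\rho,\qquad T_j(x)\le(1+2\delta^2)T_j(v)+j\rho .
$$
The vector of block averages belongs to $\mathcal P(x)$, and rounding it down lowers $T_j$ by at most $j\rho$. Thus both inequalities hold for $v=\check x$, with $3j\rho$ in place of $j\rho$. Apply Lemma B.1 in both directions with $\xi=2\delta^2$. ∎

## C Proof of Proposition 2.4

Since $f_t\le1$, we have $f_tH_t(\Phi_t)\le g_t+e^{-D}$. If $|x|>D$, this is at most $2e^{-D}\le2H_{t-1}(x)$ by (B.1), and $\tau_{t,x}=\gamma_t$. So assume $|x|\le D$.

Fix a vertex $v$ in the decomposition of $x$. A *box* is the set of vectors $w$ determined by one choice of strata for the groups of $v$. There are at most $P^{3J+1}$ boxes. We claim that, for every box $Q$ and every $w\in Q$,
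$$
\big(g_t(v,w)+e^{-D}\big)\,\gamma_t(Q)\le3H_{t-1}(v).\tag{C.1}
$$

*Exceptional boxes.* Call $Q$ exceptional if it uses the top stratum, or if the step is a removal step and $Q$ uses the bottom stratum.

A squared group norm is a Gamma variable of shape $s\le K+\nu$. By Chernoff's bound, it exceeds $R^2$ with probability at most $2^se^{-R^2/2}\le e^{-D}$. In a removal step, a group norm is below $r_0$ with probability at most $2r_0/\sqrt\pi\le e^{-D}$. So an exceptional box has $\gamma_t(Q)\le e^{-D}$, and (C.1) follows from $g_t\le1$.

*Other boxes.* We show that $\log g_t(v,\cdot)$ varies by at most $1$ on $Q$. An orthogonal transformation within the groups commutes with $\operatorname{diag}(v)$, or with $\operatorname{diag}(v,0)$ in a growth step. Hence $g_t(v,w)$ depends only on the group norms. To compare two points $w,w'\in Q$, we may therefore assume that their groups have the same directions.

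In a growth step, $\|w\|$ and $\|w'\|$ are at most $2R\sqrt K$, and
$$\|w-w'\|\le\eta\|w\|+\sqrt K\,r_0\le3\eta R\sqrt K .$$
Thus $\|ww^\top-w'w'^\top\|_{\mathrm{op}}\le12KR^2\eta$. By (B.2), $\log g_t$ changes by at most $12LK^2R^2\eta=1$.

In a removal step, $\|w-w'\|\le\eta\|w\|$. So $\|uu^\top-u'u'^\top\|_{\mathrm{op}}\le\|u-u'\|\le2\eta$. All $v_i$ are at most $D$, and $\log f_t$ changes by at most $4LD\eta$. The matrix $(I-uu^\top)\operatorname{diag}(v)(I-uu^\top)$ has the spectrum of $\Phi_t$ and one further zero. It changes by at most $4D\eta$ in operator norm, so $\log h_t(\Phi_t)$ changes by at most $4LKD\eta$. The total is at most $8LKD\eta\le1$.

In both cases, $g_t(v,w)\gamma_t(Q)\le e\int_Qg_t(v,\cdot)\,d\gamma_t\le e\,h_{t-1}(v)$. This proves (C.1).

*Conclusion.* Fix $w$. By convexity of $\log g_t(\cdot,w)$, some vertex $v$ in the decomposition satisfies $g_t(x,w)\le g_t(v,w)$. Let $Q$ be the box for this vertex that contains $w$. The proposal selects the pair $(v,Q)$ with probability at least $1/(KP^{3J+1})$. Hence
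$$\frac{d\gamma_t}{d\tau_{t,x}}(w)\le KP^{3J+1}\gamma_t(Q).$$
By (C.1) and Theorem 2.3,
$$
\omega_t(x,w)H_t(\Phi_t(x,w))\le3KP^{3J+1}H_{t-1}(v)\le B\,H_{t-1}(x).\qquad∎
$$

## D Proof of Theorem 2.5

The next lemma is a variance bound in the spirit of Cérou et al. (2011). We prove it directly, because $h_t/\widetilde H_t$ is not bounded below.

**Lemma D.1.** Suppose that the tables at times later than $s$ are accurate and that $N\ge2K\chi$. Then Algorithm 2, started from $(s,x)$, satisfies
$$
\mathbb E\,\hat h=h_s(x),\qquad \operatorname{Var}\hat h\le\frac{4K\chi}N\,H_s(x)^2 .
$$
If $s=0$, the matrix $W^*$ formed from the returned history satisfies $\mathbb E[\hat h\,\mathbf 1\{W^*\in\mathcal A\}]=Z\pi(\mathcal A)$ for every measurable $\mathcal A$.

*Proof.* Let $\mathcal F_t$ be generated by the algorithm up to the end of step $t$. Let $\mu_t(\phi)=\sum_im^i\phi(x^i)$, computed with the particles at that time. Given the candidates $y^i$ of step $t$, the conditional mean of $\mu_t(\phi)$ is
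$$
\sum_im^i\,\omega_t(x^i,w^i)\,\phi(y^i),\tag{D.1}
$$
where $m^i$ and $x^i$ now refer to time $t-1$. Averaging over the $w^i$ gives
$$
\mathbb E[\mu_t(\phi)\mid\mathcal F_{t-1}]=\mu_{t-1}\Big(\int f_t(\cdot,w)\,\phi(\Phi_t(\cdot,w))\,\gamma_t(dw)\Big).\tag{D.2}
$$
The same identity holds when $\phi$ depends on the whole history of a particle. The final masses are equal and sum to $\hat h$. Iterating (D.2), and using Proposition 2.1 and (2.2), proves the last assertion.

By (D.2), $\mu_t(h_t)$ is a martingale that starts at $h_s(x)$ and ends at $\hat h$. Since $f_t\le1$, the process $V_t=\mu_t(H_t)$ is a positive supermartingale, with $V_s=H_s(x)$.

By (2.5), the $N$ terms $m^iH_t(x^i)$ of $V_t$ are within a factor $4A^2$ of one another. At time $s$ they are equal. So each is at most $4A^2V_t/N$.

Let $0\le\phi\le H_t$, and put $\sigma=4A^2BV_{t-1}/N$. We bound the two sources of variance in step $t$.

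- *Sampling.* Given $\mathcal F_{t-1}$, the terms of (D.1) are independent. By Proposition 2.4, they lie in $[0,\sigma]$.
- *Resampling.* Proposition 2.4 and (2.5) give $\Omega_t\le2ABV_{t-1}$. Given the candidates, $\mu_t(\phi)$ is a sum of $N$ independent terms in $[0,2A\Omega_t/N]\subset[0,\sigma]$.

Each source contributes at most $N\sigma^2/4$. Hence
$$
\operatorname{Var}(\mu_t(\phi)\mid\mathcal F_{t-1})\le\frac\chi N\,V_{t-1}^2 .
$$
With $\phi=H_t$, this gives $\mathbb EV_t^2\le(1+\chi/N)\,\mathbb EV_{t-1}^2$. With $\phi=h_t$, we sum the variances of the martingale increments and obtain
$$
\operatorname{Var}\hat h\le\big((1+\chi/N)^{2K}-1\big)H_s(x)^2\le\frac{4K\chi}N\,H_s(x)^2 .\qquad∎
$$

*Accuracy of the tables.* Suppose that the tables at times later than $t$ are accurate. By Lemma D.1, each run in step 1 of Algorithm 3 has standard deviation at most $H_t(x)/4$. So it misses $h_t(x)$ by more than $H_t(x)/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of $n$ runs does so with probability at most $e^{-n/8}$. For our number of runs this is at most $\varepsilon/(2S)$. A union bound over the first inaccurate entry shows that all tables are accurate with probability at least $1-\varepsilon/2$.

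*Accuracy of the output.* Condition on accurate tables. By (2.2), $H_0\le2Z$. Lemma D.1 then gives $\operatorname{Var}(\hat Z/Z)\le\varepsilon^3/4$. Hence $\mathbb P(|\hat Z/Z-1|>\varepsilon)\le\varepsilon/4$, and for every measurable $\mathcal A$,
$$
|\mathbb P(W^*\in\mathcal A)-\pi(\mathcal A)|=\big|\mathbb E[(1-\hat Z/Z)\mathbf 1\{W^*\in\mathcal A\}]\big|\le\varepsilon/2 .
$$
Adding the probability of an inaccurate table proves both error bounds.

*Cost.* A run of Algorithm 2 takes $N\,K^{O(1)}$ operations. By (2.4) and the definitions of $A$, $B$ and $\chi$, the total cost is at most
$$\varepsilon^{-3}\exp O(\delta^2D+J\ell).$$

If $(K\nu)^{1/3}\ell^{5/3}\le K\ell$, then $\ell\le K$. We take $\delta=\frac12(\ell/(K\nu))^{1/3}\le\frac12$. Since $D\le K\nu\ell$ and $J=O(\ell/\delta)$, both $\delta^2D$ and $J\ell$ are $O((K\nu)^{1/3}\ell^{5/3})$.

Otherwise we take $\delta=\frac12D^{-1/2}$. Since $J\le K$, the exponent is $O(K\ell)$. ∎

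## E Proof of Theorem 3.1

Let $\theta=1/n_0\le1/128$, to be fixed below, and put $\kappa_0=e^{4/\theta}$. Let $\Pi$ be the projection on the first $\theta K$ coordinates, and set
$$\Psi=I_K-(1-\kappa_0^{-1})\Pi,\qquad \bar\psi=\operatorname{tr}\Psi/K\ge\tfrac12,\qquad p_i=\Gamma_i^\top\Pi\,\Gamma_i ,$$
where $\Gamma_i$ is the $i$-th column of $\Gamma$. Expectations of functions of $\Gamma$ are taken under Haar measure, and $K$ is large.

Integrating out $\lambda$ shows that $d\pi/d\tau=w/\mathbb Ew$, where
$$
w(\Gamma)=\prod_i\big(\Gamma_i^\top\Psi\Gamma_i/\bar\psi\big)^{-K/2}=\exp\Big(\frac K2\sum_i\phi(p_i)\Big).
$$
Here $\phi$ is the convex function $p\mapsto-\log(1-(1-\kappa_0^{-1})p)$ minus its tangent at $\theta$, and we used $\sum_ip_i=\theta K$. In particular $w\ge1$. On $[0,1/16]$ we have $\phi''\le2$, so $\phi(p)\le(p-\theta)^2$ there. Define
$$
\mathcal S=\{\max_ip_i\le\tfrac1{16}\},\qquad \mathcal B=\{\max_ip_i>\tfrac1{32}\}\cup\{\max_{k,i}\Gamma_{ki}^2>\tfrac1{32}\}.
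$$
Both events ignore the order and signs of the columns, so they are determined by $\Sigma$.

*Step 1: $\mathcal B$ is rare under $\tau$.* Each of $p_i$ and $\Gamma_{ki}^2$ is the squared length of the projection of a uniform unit vector on a subspace of dimension at most $K/128$. Concentration on the sphere and a union bound give $\tau(\mathcal B)\le e^{-c_0K}$. The constant $c_0\in(0,1)$ does not depend on $\theta$. We now fix $n_0$ so that also $\theta\le c_0/100$.

*Step 2: the weight is moderate on $\mathcal S$.* Let $\zeta(p)=(p-\theta)^2$ on $[0,1/16]$, continued beyond $1/16$ by its tangent. Then $\zeta$ is convex, and $\zeta(p)\le\min\{(p-\theta)^2,|p-\theta|/8\}$.

Let $G$ be a $K\times\theta K$ standard Gaussian matrix, and let $Q$ be the projection on its range. Then $Q$ has the law of $\Gamma^\top\Pi\Gamma$. By rotation invariance, $\mathbb E[GG^\top\mid Q]=KQ$. The diagonal entries of $GG^\top/K$ are independent copies of a variable $\xi$ with $K\xi\sim\chi^2_{\theta K}$. Jensen's inequality gives
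$$
\mathbb E[w^2\mathbf 1_{\mathcal S}]\le\mathbb E\exp\Big(K\sum_i\zeta(p_i)\Big)\le\big(\mathbb Ee^{K\zeta(\xi)}\big)^K .
$$
By Laurent and Massart (2000, Lemma 1), $|\xi-\theta|\le2\sqrt{\theta s/K}+2s/K$ with probability at least $1-2e^{-s}$. On that event, $K\zeta(\xi)\le F(s)$, where $F(s)=16\theta s$ for $s\le\theta K$ and $F(s)=s/2$ for $s>\theta K$. The function $F$ is increasing. So $K\zeta(\xi)$ is stochastically dominated by $F(\log2+E)$, with $E$ a standard exponential variable. It follows that
$$
\mathbb Ee^{K\zeta(\xi)}\le\frac{2^{16\theta}}{1-16\theta}+4e^{-\theta K/2}\le e^{50\theta}.
$$
By the Cauchy–Schwarz inequality and Step 1,
$$
\mathbb E[w\mathbf 1_{\mathcal S}]\le e^{25\theta K},\qquad \mathbb E[w\mathbf 1_{\mathcal S\cap\mathcal B}]\le e^{-c_0K/4}.\tag{E.1}
$$

*Step 3: $\mathcal S$ is rare under $\pi$.* The arithmetic-geometric mean inequality gives
$$\prod_{i\ge2}\big(\Gamma_i^\top\Psi\Gamma_i/\bar\psi\big)\le\Big(\frac K{K-1}\Big)^{K-1}\le e .$$
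A Gaussian integral in polar coordinates gives $\mathbb E(\Gamma_1^\top\Psi\Gamma_1)^{-K/2}=(\det\Psi)^{-1/2}=e^{2K}$. Hence $\mathbb Ew\ge(2e)^{-K/2}e^{2K}\ge e^K$. With (E.1), this yields $\pi(\mathcal S)\le e^{-K/2}$.

*Step 4: both samplers stay in $\mathcal S$.* The complement of $\mathcal S$ is contained in $\mathcal B$. So $M$ draws from $\tau$ all lie in $\mathcal S$, except with probability at most $Me^{-c_0K}$.

For the chain, $w\ge1$ gives $\tau\le(\mathbb Ew)\,\pi$ as measures. Every update preserves this inequality, since it preserves $\pi$. By (E.1), at each time the chain is in $\mathcal S\cap\mathcal B$ with probability at most $e^{-c_0K/4}$.

An elementary update from a point outside $\mathcal B$ lands in $\mathcal S$. Indeed, an update of columns $i$ and $j$ preserves $p_i+p_j\le1/16$. An update of two rows increases each $p_i$ by at most $\max_k\Gamma_{ki}^2\le1/32$. Therefore the chain is outside $\mathcal S$ after $M$ updates with probability at most $(M+1)e^{-c_0K/4}$.

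Together with Step 3, this proves both statements with $c=c_0/16$. ∎
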